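\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Lie}{\mathfrak{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{\LARGE\bf A H\"ormander Theorem for Analytic Stochastic Hybrid Systems with Dimension-Varying Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the state of a stochastic hybrid system with degenerate noise has a probability density.
The vector fields and guards are real analytic, the resets are piecewise analytic, and there is no reflecting boundary.
Resets may change the dimension and have any rank, and corners and grazing contacts are allowed.
We prove that the law of the state has exactly the same null sets as the law produced by random piecewise constant controls.
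Consequently, starting from a point or from a density on an analytic submanifold, the law, the guard flux and the reset source are sums of densities on analytic submanifolds.
Their dimensions are computed from Lie brackets and saltation matrices, which yields a necessary and sufficient condition for a density.
Under additional hypotheses, we obtain an explicit dimension formula for generic resets and uniqueness of the stationary law.
The main results fail for guards that are only $C^\infty$.
A model of merging and splitting particles shows that a density can appear although no mode satisfies H\"ormander's condition.
\end{abstract}

\section{Introduction}

A stochastic hybrid system follows a stochastic differential equation until it reaches a guard, where its state is reset~\cite{BL}.
Its uncertainty is commonly propagated by a hybrid Fokker--Planck equation, in which the flux through the guard returns as a source.
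Such equations were derived in~\cite{BBF,Bect}, and have recently been studied on manifolds~\cite{KCL} and used for learning~\cite{TLS}.
Tejaswi K.~C. and Lee~\cite{KL} considered resets that change the dimension of the state.
They observed that the source is typically a density when the dimension drops, and a singular measure when it rises.

In~\cite{KL}, noise acts on every coordinate, so a singular source is smoothed at once.
In many models, noise acts on only a few coordinates or in only a few modes.
A singular source may then produce a singular law.
On the other hand, resets can carry randomness into coordinates that are never forced.
It is therefore unclear whether the density to be propagated exists.
The formulations in~\cite{BBF,Bect} allow degenerate noise, but they either assume a density or work with general measures.

Without resets, this question is answered by H\"ormander's bracket condition~\cite{Hor,IK}, and the positivity of the density is described by a control system~\cite{BAL}.
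Bracket conditions are also known for flows switched at Poisson times~\cite{BH,BLMZ}.
For a single domain, exit laws of hypoelliptic diffusions through noncharacteristic boundaries were studied in~\cite{BKS}; see~\cite{RR} for recent work on hypoelliptic boundary problems.
To our knowledge, no criterion accounts for the randomness transmitted through guard-triggered resets.
The usual approach of differentiating with respect to the noise meets an obstacle, since exit times are in general not Malliavin differentiable~\cite{AMR}.
For example, the pathwise derivatives of~\cite{HS} require noise that is tangent to the guard and commutes with the reset.

In this paper, we answer the question for analytic systems without reflecting boundaries.
The key idea is to compare null sets instead of differentiating sample paths.
Theorem~\ref{thm:equiv} shows that an event concerning the reset times, the reset locations and the final state has positive probability exactly when a set of piecewise constant controls of positive measure realizes it.
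This replaces Wiener space by finite-dimensional parameter spaces.

Theorem~\ref{thm:hor} then gives the dimensions of the law, the flux and the source.
In particular, a density exists if and only if the Lie brackets of the visited modes, together with the directions of initial uncertainty, span the state space after transport along almost every control.
No ellipticity or transversality is assumed, and Zeno behavior need not be excluded.
Theorem~\ref{thm:gen} evaluates the dimension for generic resets, provided that all modes have dimension at least two and the drifts satisfy a nondegeneracy condition.
Theorem~\ref{thm:erg} gives uniqueness of the stationary law under a rank condition and a reachability condition.

\section{Stochastic Hybrid Systems}

In this section, we formulate the class of systems and the measures to be studied.
Throughout, analytic means real analytic, and two measures are equivalent if they have the same null sets.

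\subsection{Continuous Dynamics}

Let $\Q$ be a finite set of modes.
For $q\in\Q$, let $g_q:\R^{n_q}\to\R$ be analytic, and let $\X_q$ be a union of connected components of $\{g_q\neq0\}$.
The guard is $\G_q=\partial\X_q$.
Taking $g_q$ to be a product, this covers every domain defined by finitely many strict analytic inequalities.

In mode $q$, the state follows the Stratonovich equation
\begin{align}
dx=V_{q,0}(x)\,dt+\sum_{i=1}^mV_{q,i}(x)\circ dW^i, \label{eq:sde}
\end{align}
where the vector fields are analytic on $\R^{n_q}$.
Any of them may vanish identically.
Let $\J_q(x)\subset\R^{n_q}$ be the span at $x$ of $V_{q,1},\dots,V_{q,m}$ and of all iterated Lie brackets of $V_{q,0},\dots,V_{q,m}$ of length at least two.
H\"ormander's condition is $\J_q(x)=\R^{n_q}$, and it is not assumed.

\subsection{Dimension-Varying Reset Maps}

Each guard is partitioned into countably many Borel pieces.
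On each piece, the reset $\Phi$ leads to a single mode $q'$, and it is given by an analytic map from a neighborhood of the piece into $\R^{n_{q'}}$.
Its derivative is denoted by $D\Phi$.

A trajectory is killed if a reset lands outside $\X_{q'}$, if \eqref{eq:sde} explodes, or when resets accumulate.
Thus the laws below may have mass less than one.
The initial law $\mu_0$ has a density with respect to the volume of a connected analytic submanifold $\Sigma\subset\X_{q_0}$.
A single point and an open set are both allowed.

\subsection{Hybrid Evolution}

Fix a horizon $T>0$.
A trajectory consists of legs $k=0,1,\dots$.
Leg $k$ starts at $x_k\in\X_{q_k}$ at time $\tau_k$, with $\tau_0=0$.
It ends when it reaches either the guard or the time $T$, at the space-time point
\[
e_k=(\tau_{k+1},y_k).
\]
If $\tau_{k+1}<T$, then $x_{k+1}=\Phi(y_k)$.
Points are understood to carry their mode labels, and $(q_0,\dots,q_k)$ is called the itinerary.

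The endpoints with $\tau_{k+1}=T$ give the law $\mu_T$ of the state just before time $T$.
Except for countably many $T$, this is also the law at time $T$.
The remaining endpoints give the guard flux, and the points $(\tau_{k+1},x_{k+1})$ give the reset source.
These are the three measures in the hybrid Fokker--Planck equation of~\cite{Bect,KL}.

\begin{definition}
A measure is \emph{$d$-dimensional} if it is a countable sum of measures that have densities on $d$-dimensional analytic submanifolds.
It is \emph{rectifiable} if it is a sum of $d$-dimensional measures over $d=0,1,\dots$.
\end{definition}

Parts of different dimension are mutually singular, so they are uniquely determined.
On $\R^n$, an $n$-dimensional measure is simply a measure with a density.

\section{Null Sets and the Hybrid Control System}

In this section, we show that a deterministic control system determines the null sets of the stochastic system.

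\subsection{Piecewise Constant Controls}

For $u\in\R^m$, define the space-time vector field
\[
Y_u=\partial_t+V_0+\textstyle\sum_{i=1}^m u^iV_i,
\]
where the mode index is omitted.
The generator of \eqref{eq:sde} in space-time is $\A=Y_0+\frac12\sum_{i\ge1}V_i^2$.

\begin{definition}
A \emph{controlled leg} is specified by an integer $j>\max_qn_q$ and a parameter
\[
a=(s_1,\dots,s_j,u_1,\dots,u_j,u)\in(0,\infty)^j\times(\R^m)^{j+1}.
\]
It follows $Y_{u_1},\dots,Y_{u_j}$ for the durations $s_1,\dots,s_j$, and then follows $Y_u$ until it reaches the guard or the time $T$.
The parameter is discarded if this happens during the first $j$ pieces, or if the path explodes.

A \emph{control} is a tuple $(x_0,a_0,\dots,a_k)$ that defines $k+1$ consecutive controlled legs joined by $\Phi$.
Sets of controls are measured by the product of $\mu_0$ and Lebesgue measure, summed over the numbers of pieces.
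\end{definition}

Any piecewise constant input can be written in this form by subdividing its pieces.

\subsection{Classical Tools}

We use the following results, after localization where necessary.

\emph{(T1) Leaves}~\cite{Nag}.
Space-time is partitioned into connected immersed analytic submanifolds, called leaves.
Their tangent space at each point is the span $\Lie=\R Y_0\oplus\J$ of the Lie algebra generated by the fields $Y_u$.
The flows of the fields in this algebra preserve each leaf.

\emph{(T2) Accessibility}~\cite{Kre}.
At any point $e$ of a leaf of dimension $\ell$, there are $u_1,\dots,u_\ell$ and arbitrarily small positive durations at which the map
$(s_1,\dots,s_\ell)\mapsto\exp(s_\ell Y_{u_\ell})\cdots\exp(s_1Y_{u_1})e$
has rank $\ell$.
The same holds for the fields $-Y_u$.

\emph{(T3) Hypoellipticity}~\cite{Hor}.
On an open subset of a leaf, every distributional solution of $\A^*\rho=0$ is smooth.

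\emph{(T4) Support and maximum principle}~\cite{SV}.
The support of the path law of a smooth Stratonovich equation is the closure of its piecewise constant control paths.
Suppose that $\rho\ge0$ solves $\A^*\rho=0$ on an open subset of a leaf and vanishes at $e$.
Then $\rho$ vanishes at every point that can be steered to $e$ within that subset.

\emph{(T5) Stochastic flows}~\cite{Kun}.
An equation with smooth bounded coefficients having bounded derivatives generates a flow of diffeomorphisms $\varphi_t$.
The inverse $\varphi_t^{-1}$ is distributed as the time-$t$ map of the Stratonovich equation with all signs reversed.
An initial density $\rho_0$ evolves into
\[
\rho_t=\mathbb E\big[(\rho_0\circ\varphi_t^{-1})\,|\det D\varphi_t^{-1}|\big].
\]
On finite time intervals, this is bounded if $\rho_0$ is bounded, and it is jointly continuous and positive if $\rho_0$ is Gaussian.

\subsection{Equivalence Theorem}

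\begin{theorem}\label{thm:equiv}
Consider the system of Section II.
For every $T>0$, every $k\ge0$ and every Borel set $B$, the following are equivalent:
\begin{enumerate}
\item With positive probability, the stochastic trajectory completes leg $k$ and $(x_0,e_0,\dots,e_k)\in B$.
\item The controls with $(x_0,e_0,\dots,e_k)\in B$ form a set of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Kernels that are equivalent at every starting point generate equivalent joint laws.
By the strong Markov property, it is thus enough to treat one leg started at a fixed point $e\in(-\infty,T)\times\X$.
Let $L$ be the leaf through $e$, let $\ell=\dim L$, and set
\[
\Omega=L\cap\big((-\infty,T)\times\X\big),\qquad \hat g=(T-t)\,g .
\]
Then $\Omega$ is a union of components of $L\cap\{\hat g\ne0\}$, and the leg ends on leaving $\Omega$.

\emph{Step 1: The diffusion moves continuously in $L$.}
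For each $d$, the set $Z_d=\{\dim\Lie\le d\}$ is a closed union of leaves.
Multiply the vector fields by a cutoff that equals one on a large ball.
Applying (T4) to a countable dense subset of $Z_d$, and then using continuity, shows that $\varphi_t$ maps $Z_d$ into itself.
By (T5), so does $\varphi_t^{-1}$ for rational $t$.
Hence the diffusion neither leaves nor enters $Z_d$, and $\dim\Lie=\ell$ along its path.

Near a point with $\dim\Lie=\ell$, choose $\ell$ fields of the Lie algebra that are independent there.
Their successive flows, applied to a transversal disc with coordinate $w$, define a chart whose slices $\{w=\text{const}\}$ lie in leaves.
A slice that contains a point with $\dim\Lie=\ell$ is open in its leaf, so $V_iw=0$ for $i\geq1$ and $\A w=0$ on it.
By It\^o's formula, $w$ is constant while the diffusion remains in the chart.
Countably many such charts suffice, which proves the claim.

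From now on, topology and volume refer to $L$.

\emph{Step 2: The interior.}
Let $\psi_j(s_1,\dots,s_j,u_1,\dots,u_j)\in L$ be the point reached from $e$ after $j$ pieces.
Allow arbitrary real durations and ignore the guard.
The domain of $\psi_j$ is then open and connected, since the durations can be contracted to zero in reverse order.
As $j\ge\ell$, (T2) and analyticity show that $\psi_j$ has rank $\ell$ almost everywhere.

Let $R$ be the set of values of the maps $\psi_j$ at parameters of rank $\ell$ whose durations are positive and whose paths stay in $\Omega$.
The set $R$ is open, and it is dense in the set reachable from $e$ within $\Omega$.
Appending pieces preserves the rank, so control paths in $\Omega$ do not leave $R$.
By the submersion theorem, the images of Lebesgue measure on the parameters with paths in $\Omega$, summed over $j$, are equivalent to the volume on $R$.

Moreover,
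\begin{align}
R=\Omega\cap\operatorname{int}\overline R. \label{eq:regopen}
\end{align}
Indeed, let $e'$ belong to the right-hand side.
By (T2) for $-Y_u$, every neighborhood of $e'$ contains a nonempty open set that can be steered to $e'$ within that neighborhood.
For a small neighborhood this open set meets $R$, so $e'\in R$.

Next, let $\gamma$ be the expected occupation measure of the diffusion before it leaves $\Omega$.
It is finite, has no atom at $e$, and satisfies $\A^*\gamma=0$ on $\Omega\setminus\{e\}$.
By (T3), it has a smooth density $\rho$ there.
By (T4), its support in $\Omega$ is $\Omega\cap\overline R$, so \eqref{eq:regopen} gives $\{\rho>0\}\subset R$.
If $\rho$ vanished at a point of $R$, then (T2) and (T4) would make it vanish on a nonempty open subset of $R$, contradicting the description of the support.
Therefore $\gamma$ is equivalent to the volume on $R$.

The next three steps apply to two processes.
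The first is the diffusion started at $e$.
The second is the flow of a fixed field $Y_u$, started from a law equivalent to the volume on $R$.
For the latter, the noise fields are zero and $\A$ is replaced by $Y_u$.
Both processes have occupation measure equivalent to the volume on $R$.
When restarted from a point of $R$, both remain in $\overline R$ until they leave $\Omega$.

\emph{Step 3: Sets of codimension two are not hit.}
We repeatedly use the following fact.
The zeros of a nonzero analytic function on a connected manifold lie on countably many analytic hypersurfaces.
Indeed, at a zero of order $r$, some partial derivative of order $r-1$ vanishes and has nonzero differential.

Let $Z\subset L$ be an analytic submanifold of codimension at least two.
We claim that the leg almost surely does not end on $Z$.
By the Markov property and the absolute continuity of the occupation measure, it suffices to work in a small chart, with cut-off coefficients and a bounded initial density.
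By (T5) and Dynkin's formula, every compactly supported smooth $f\ge0$ satisfies
\begin{align}
\mathbb P(f\text{ reaches }1\text{ within unit time})\le C(\|f\|_1+\|\A f\|_1). \label{eq:cap}
\end{align}
Write $Z=\{w=0\}$.
Let $\beta$ be a cutoff equal to one on a given compact part of $Z$, and let $\chi$ be a bump function equal to one near the origin.

If the codimension is at least three, take $f=\beta\chi(w/\varepsilon)$.
The right-hand side of \eqref{eq:cap} is then $O(\varepsilon)$.

If the codimension is two, consider the $2\times2$ matrix
\[
M=\textstyle\sum_{i\ge1}(V_iw)(V_iw)^{\mathsf T}.
\]
After removing submanifolds of higher codimension, its rank is locally constant on $Z$.

If this rank is at most one, rotate $w$ by a matrix depending on the point of $Z$, so that $V_iw_2=0$ on $Z$ for all $i\ge1$.
Take $f=\beta\chi(w_1/\varepsilon)\chi(w_2/\varepsilon^2)$.
On its support $V_iw_2=O(\varepsilon)$, and hence $\A f=O(\varepsilon^{-2})$.
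The support has volume $O(\varepsilon^3)$, so the bound is again $O(\varepsilon)$.

If the rank is two, replace $w$ by $M^{-1/2}w$.
Then $M=I+O(|w|)$, so $\A\log|w|=O(|w|^{-1})$.
Take $f=\beta\,\zeta(\log|w|/\log\varepsilon)$, where $\zeta\geq0$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$.
On $\varepsilon^2\le|w|\le\varepsilon$,
\[
|\A f|\le C\Big(1+\frac1{|w|\,|\log\varepsilon|}+\frac1{|w|^2\log^2\varepsilon}\Big),
\]
while $f=\beta$ on $|w|\le\varepsilon^2$.
The bound is now $O(1/|\log\varepsilon|)$.
Letting $\varepsilon\to0$ proves the claim.

\emph{Step 4: The leg ends through a gate.}
A \emph{gate} is a relatively compact box $U$ in analytic coordinates $(h,y)\in\R\times\R^{\ell-1}$ with the following properties.
On $U$, the function $\hat g$ equals $h^r$ times a nowhere vanishing function, for some $r\ge1$.
The half $U^+=U\cap\{h>0\}$ lies in $\Omega$.
Finally, with $S=U\cap\{h=0\}$, one of two conditions holds:
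\begin{itemize}
\item[(a)] for some $i\ge1$, $V_ih\ne0$ throughout $\overline U$;
\item[(b)] $V_ih=0$ on $S$ for all $i\ge1$, and $\A h<0$ on $\overline U$.
\end{itemize}
We claim that the leg, if it ends, almost surely does so by passing from $U^+$ to $S$ in one of countably many gates.

Cover the zeros of $\hat g$ by countably many small connected hypersurfaces $\{h=0\}$.
On each of them, write $\hat g=h^rg_1$ with $r\geq 0$ and $g_1$ not identically zero on the hypersurface.
By Step~3, we may discard the zeros of $g_1$ there, which leaves only the case $r\geq1$.
Likewise, we may assume that each of the functions $V_ih$ and $\A h$ is locally either nowhere zero or identically zero on the hypersurface.
Choose the sign of $h$ so that the path arrives from $\{h>0\}$.

If (a) fails, then $V_ih=b_ih$ for smooth functions $b_i$, and variation of constants gives
\begin{align}
h_t=\mathcal E_t\Big(h_0+\int_0^t\mathcal E_s^{-1}\,\A h\,ds\Big), \label{eq:voc}
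\end{align}
where $\mathcal E>0$ is the stochastic exponential of $\sum_i\int b_i\,dW^i$.
If $\A h>0$ locally, then $h$ cannot reach zero.
If $\A h=0$ on the hypersurface, then $h$ solves a homogeneous linear equation and again cannot reach zero.
Only (b) remains, which proves the claim.

\emph{Step 5: Crossing a gate.}
We prove two statements about a gate.
\begin{itemize}
\item[(G1)] A Borel set $B\subset S$ has positive surface measure if and only if the points from which $U^+$ is left through $B$ with positive probability have positive volume.
\item[(G2)] If the process starts in $R\cap U^+$ and leaves $U^+$ at $e'\in S$, then almost surely all points of $U^+$ near $e'$ belong to $R$.
\end{itemize}

In case (a), a time change, an orthogonal change of the noise and Girsanov's theorem reduce the first equation to $dh=dW^1$.
These operations preserve the null sets of the unparametrized path up to its exit from $U^+$.
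In both cases, extend the It\^o coefficients to $\R^\ell$ as in (T5), keeping either $dh=dW^1$ or condition (b).

For (G1), it suffices to show that the extended process, started from a positive density on $\{h>0\}$, has a hitting law on $\{h=0\}$ equivalent to Lebesgue measure.
Indeed, a path that first hits this hyperplane in $S$ stays in $U^+$ from some rational time until the hit, and the law at each rational time has a density.

In case (a), fix $h_0>0$.
The hitting time $\theta$ does not depend on $y_0$, and $\varphi_\theta$ maps $\{h=h_0\}$ diffeomorphically onto $\{h=0\}$.
Thus $B$ is null if and only if its preimage is null, and Fubini's theorem applies.

In case (b), the set $\{h\le0\}$ is forward invariant by \eqref{eq:voc}.
Run the process without stopping from a Gaussian density.
On $\{h>0\}$, its density $\rho_t$ is then the density of the paths that have not met the hyperplane.
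For a test function $\phi(y)$, put $f=\phi(y)\chi(h/\varepsilon)$.
Since $V_ih=O(h)$,
\[
\A f=\varepsilon^{-1}\chi'(h/\varepsilon)\,\phi\,\A h+O(1)
\]
on the support of $f$.
Dynkin's formula and the limit $\varepsilon\to0$ give
\[
\mathbb E[\phi(y_\theta);\,h_0>0,\ \theta\le t]=\int_0^t\!\!\int_{\{h=0\}}\phi\,|\A h|\,\rho_s\,dy\,ds.
\]
The weight $|\A h|\rho_s$ is positive, which proves (G1).

For (G2), note that almost surely all flow lines from $R\cap U^+$ stay in $\overline R$ until they leave $U^+$.
This holds for a countable dense set of starting points, and it extends by continuity.
Suppose that the path from $p\in R\cap U^+$ leaves $U^+$ at $e'=\varphi_\theta(p)\in S$.
Every point of $U^+$ close to $e'$ equals $\varphi_\theta(p')$ for some $p'\in R\cap U^+$ close to $p$, whose path stays in $U$ up to time $\theta$.

That path has not touched $S$.
In case (a), its $h$-coordinate exceeds that of the first path by a positive constant.
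In case (b), it could not have returned from $\{h\le0\}$.
Hence all points of $U^+$ near $e'$ lie in $\overline R$, and \eqref{eq:regopen} gives (G2).

\emph{Step 6: Comparison.}
Call a gate \emph{reachable} if $U^+\subset R$.
For either process, we claim that
\begin{itemize}
\item[$(*)$] the leg ends in $B$ with positive probability if and only if $B\cap S$ has positive surface measure for some reachable gate of that process.
\end{itemize}
The ``if'' part follows from (G1) and the Markov property, because the occupation measure is equivalent to the volume on $R$.

Conversely, suppose that the leg ends in $B$ with positive probability.
By Step~4 and the Markov property, there is a gate such that $U^+$ is left through $B\cap S$ with positive probability from a subset of $R\cap U^+$ of positive volume.
By (G2), we may keep only the points of $B\cap S$ near which $U^+$ is contained in $R$.
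By (G1), these points have positive surface measure.
Shrinking the gate around one of their density points proves $(*)$.

It remains to compare the gates of the two processes.
Consider a reachable gate for $Y_u$.
At almost every point of $S$, either some $V_ih$ with $i\geq1$ is nonzero, or all of them vanish on a neighborhood in $S$.
In the latter case, the generator of the diffusion satisfies $\A h=Y_uh<0$ there.
So almost every point of $S$ lies in a reachable gate for the diffusion.

Conversely, near any point of $S$ in a reachable gate for the diffusion, $Y_uh<0$ for a nonempty open set of values $u$.

By Step~2 and Fubini's theorem, the controlled legs ending in $B$ have positive measure exactly when the condition in $(*)$ holds for $Y_u$ on a set of $u$ of positive measure.
By the last two paragraphs, this is equivalent to the condition in $(*)$ for the diffusion.
\end{proof}

The support theorem identifies the open sets of positive probability, and so it cannot distinguish a density from a singular measure with the same support.
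Theorem~\ref{thm:equiv} applies to all Borel sets.
Step~2 is a version of the known interior theory~\cite{IK,BAL}.
Step~3 is related to Friedman's nonattainability results~\cite{Fri}, and the two types of gates follow Fichera's classification of boundary points~\cite{OR}.

\section{Hybrid H\"ormander Condition with Dimension Change}

In this section, we compute the dimensions of the law, the flux and the source.

\subsection{Rank of a Control}

Fix a control.
Let $J_k$ be the Jacobian of the flow along leg $k$ with respect to $x_k$, with all durations held fixed.
Suppose that the leg reaches the guard before time $T$, with final input $u$ and velocity $f^-\in\R^{n_{q_k}}$.
By analyticity, $g$ vanishes along the last piece to a finite order $r\ge1$.
Set
\[
N=\nabla(Y_u^{r-1}g)(y_k),
\]
so that $N\cdot f^-\ne0$.
For a transversal crossing, $r=1$ and $N$ is normal to the guard.
With $f^+=V_{q_{k+1},0}(x_{k+1})$, define
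\begin{align}
\Xi_k=D\Phi+\frac{(f^+-D\Phi f^-)N^{\mathsf T}}{N\cdot f^-}. \label{eq:salt}
\end{align}
For $r=1$, this is the usual saltation matrix~\cite{KPZJ}.

\begin{definition}
The \emph{uncertainty spaces} of the control are
\begin{align}
E_0&=T_{x_0}\Sigma+\J_{q_0}(x_0),\nonumber\\
E_{k+1}&=\Xi_kJ_kE_k+\J_{q_{k+1}}(x_{k+1}). \label{eq:rec}
\end{align}
Its \emph{source spaces} are
\[
F_k=\Big\{\big(\delta,D\Phi(v+\delta f^-)\big):\ v\in J_kE_k,\ \delta=-\frac{N\cdot v}{N\cdot f^-}\Big\}.
\]
\end{definition}

\subsection{Existence of Densities}

\begin{theorem}\label{thm:hor}
Consider the system of Section II, a horizon $T>0$ and an itinerary $(q_0,\dots,q_k)$.
On this itinerary, the following hold.
\begin{enumerate}
\item The law of $e_k$ is rectifiable.
Its $d$-dimensional part is equivalent to the image under $e_k$ of the controls with $\dim E_k=d$.
\item The law of $(\tau_{k+1},x_{k+1})$ is rectifiable.
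Its $d$-dimensional part is equivalent to the image of the controls with $\dim F_k=d$.
\end{enumerate}
In particular, $\mu_T$, the flux and the source are rectifiable.
The law $\mu_T$ has a density in mode $q$ if and only if
\begin{align}
E_k=\R^{n_q} \label{eq:hh}
\end{align}
for every $k$ and almost every control whose leg $k$ ends in mode $q$ at time $T$.
\end{theorem}

\begin{proof}
Fix the numbers of pieces.
We show by induction on $k$ that, up to a null set, the controls split into countably many Borel sets with the following property.
On each set, $(\tau_k,x_k)$ is the restriction of an analytic map whose derivative has range $F_{k-1}$.
For $k=0$, this holds with $F_{-1}=\{0\}\times T_{x_0}\Sigma$.

From \eqref{eq:salt}, for $v$ and $\delta$ as in the definition of $F_{k-1}$,
\[
\big(\delta,D\Phi(v+\delta f^-)\big)=\delta\,(1,f^+)+(0,\Xi_{k-1}v).
\]
Hence, at the start of leg $k$, including $k=0$,
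\begin{align}
F_{k-1}+\Lie=\R Y_0\oplus E_k. \label{eq:start}
\end{align}

Let $\Gamma(c,s)$ be the space-time point reached by the control $c$ after time $s$ in the last piece of leg $k$.
It is locally the restriction of an analytic map.
By Step~2 above, for almost every $c$, its derivatives with respect to $a_k$ and $s$ span exactly the tangent space $\Lie$ of the leaf.
Its derivatives with respect to the earlier parameters span the image of $F_{k-1}$ under the flow.
The flow preserves $\Lie$, and it acts by $J_k$ on spatial vectors.
Thus \eqref{eq:start} gives, at the end of the leg,
\begin{align}
\operatorname{range}D\Gamma=\R\,(1,f^-)\oplus J_kE_k. \label{eq:range}
\end{align}

If the leg ends at time $T$, then $s$ is an analytic function of $c$.
The range of $De_k$ is $\{0\}\times J_kE_k$.

If it ends earlier, split the controls according to the contact order $r$.
The final duration solves
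\begin{align}
(Y_u^{r-1}g)(\Gamma(c,s))=0, \label{eq:implicit}
\end{align}
and the $s$-derivative of the left-hand side is nonzero.
Such solutions lie on countably many graphs of analytic functions $s(c)$.

For almost every control, Step~4 shows that the leg ends through a gate for $Y_u$.
Since $Y_uh\neq0$ there, the restriction of $g$ to the leaf vanishes to order $r$ along $S$.
Consequently $Y_{u'}^{r-1}g=0$ at the endpoint for every $u'$.
The explicit dependence on $u$ therefore contributes nothing when \eqref{eq:implicit} is differentiated.
Together with \eqref{eq:range}, this shows that the range of $De_k$ is
\begin{align}
\mathcal T_k=\{(\delta,v+\delta f^-):\ v\in J_kE_k,\ N\cdot(v+\delta f^-)=0\}. \label{eq:T}
\end{align}
This space has dimension $\dim E_k$.
Splitting according to the pieces of $\Phi$ and composing with $\Phi$ gives the range $F_k$, which completes the induction.

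An analytic map has locally constant rank outside a null set.
Where the rank is $d$, the constant rank theorem shows that the map sends densities to densities on $d$-dimensional analytic submanifolds.
Thus the images of the controls are rectifiable, with the stated parts.
By Theorem~\ref{thm:equiv}, the stochastic laws are equivalent to these images, which proves 1) and 2).
Summing over itineraries gives the remaining statements.
\end{proof}

Recursion \eqref{eq:rec} separates two mechanisms.
The term $\J$ is the uncertainty created in the current mode.
The term $\Xi JE$ is the uncertainty inherited from earlier modes, including that of the reset time.
The stochastic path has no velocity at the guard, but the saltation matrices of the control system still determine its dimension.

\subsection{Special Cases}

\emph{(i) No guard.}
For a deterministic initial state, \eqref{eq:hh} becomes $\J(x_0)=\R^n$.
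This is the classical necessary and sufficient condition for analytic equations.

\emph{(ii) Noise in every direction.}
Here $E_k=\R^{n_{q_k}}$, and $F_k=\R\times D\Phi(T\G)$ for almost every control.
The source has a space-time density exactly when the restriction of $\Phi$ to the guard is a submersion at almost every point that contributes to it.
This makes the dichotomy observed in~\cite{KL} exact.
A drop in dimension is necessary for a source density, but it is not sufficient.

\emph{(iii) No noise.}
Here $\J=0$, so $\dim E_k$ cannot increase.
After a visit to a mode of dimension $n$, the law is singular in every mode of larger dimension.

\emph{(iv) A test on one trajectory.}
Call a control \emph{transversal} if it ends inside a mode at time $T$ and, at every reset, $r=1$ and $\Phi$ is given by one analytic formula on the nearby part of the guard.
Nearby controls have the same itinerary, and their spaces $E_k$ are spanned by continuously varying vectors.
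Hence one transversal control satisfying \eqref{eq:hh}, with $x_0$ in the support of $\mu_0$, implies that $\mu_T$ has a nonzero absolutely continuous part.

\emph{(v) Smooth guards are not enough.}
Let $b\ge0$ be a $C^\infty$ function whose zero set is the middle-thirds Cantor set $K\subset[1,2]$.
Consider
\[
dx=dW,\qquad dy=0,\qquad dz=dt,
\]
started at the origin in the smooth domain $\{y<x^2+b(z)\}$.
The guard is reached at the first zero of $W$ in $K$.
Such a zero exists with positive probability, because $K$ has Hausdorff dimension greater than $1/2$~\cite{MP}.
Its law has no atoms.

Reset the state to $z$, in a one-dimensional mode without motion.
For $T>2$, the law in that mode is nonzero, has no atoms, and is carried by $K$.
It is therefore not rectifiable.
Moreover, almost every control misses the guard.
Both Theorems~\ref{thm:equiv} and~\ref{thm:hor} fail for this system.

\section{Generic Resets and Stationary Laws}

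In this section, we derive two consequences of the preceding theorems.

\subsection{Dimension Formula}

Let $\kappa_q=\max_x\dim\J_q(x)$, and let $d_0$ be the maximum of $\dim E_0$ on $\Sigma$.
For an itinerary $(q_0,\dots,q_k)$, put $d_i=n_{q_i}$ for $i\ge1$, and define
\begin{align}
D_k=\min_{0\le i\le k}\big(d_i+\kappa_{q_{i+1}}+\dots+\kappa_{q_k}\big). \label{eq:cut}
\end{align}

To express genericity, fix $\varepsilon>0$.
To every piece of the reset from $q$ to $q'$, add the random entire function
\begin{align}
\Psi_{qq'}(y)=\varepsilon\sum_\alpha\xi_{qq'\alpha}\,\frac{y^\alpha}{|\alpha|!}, \label{eq:pert}
\end{align}
where the $\xi_{qq'\alpha}$ are independent standard Gaussian vectors in $\R^{n_{q'}}$.
This perturbation is drawn once and then kept fixed, so it defines another system of the form in Section II.

\begin{theorem}\label{thm:gen}
For every system of Section II, the contribution of the itinerary $(q_0,\dots,q_k)$ to $\mu_T$ has no part of dimension greater than $D_k$.

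Suppose further that $n_q\ge2$ for all $q$, and that every mode with $\kappa_q<n_q$ has a point where
\begin{align}
\dim(\J_q+\R V_{q,0})=\kappa_q+1. \label{eq:drift}
\end{align}
Then, for almost every perturbation \eqref{eq:pert}, this contribution is $D_k$-dimensional for every itinerary and every $T$.
\end{theorem}

\begin{proof}
The numbers \eqref{eq:cut} solve
\[
D_{k+1}=\min(n_{q_{k+1}},\,D_k+\kappa_{q_{k+1}}),\qquad D_0=d_0.
\]
By \eqref{eq:rec}, $\dim E_k\le D_k$, and the first statement follows from Theorem~\ref{thm:hor}.

For the second, fix the control parameters, with $\dim E_0=d_0$, and ignore the horizon.
Reveal the value and the derivative of $\Psi$ at $y_0,y_1,\dots$ in turn.
We show by induction that, almost surely and for as long as the path is defined, these points are distinct and $\dim E_k=D_k$.

The point $y_k$ and the space $\mathcal T_k$ in \eqref{eq:T} are determined by the earlier observations.
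By polynomial interpolation, the values and derivatives of $\Psi$ at distinct points form a nondegenerate Gaussian vector.
Hence $(x_{k+1},D\Phi(y_k))$ has a conditional density given the earlier observations.

Write $n$ and $\kappa$ for the dimension and the bracket rank of the new mode.
By analyticity, almost surely $\dim\J(x_{k+1})=\kappa$, and $f^+\notin\J(x_{k+1})$ if $\kappa<n$.
Now $\dim E_{k+1}-\kappa$ is the rank of
\begin{align}
\mathcal T_k\ni(\delta,w)\mapsto D\Phi\,w-\delta f^+\in\R^n/\J(x_{k+1}). \label{eq:quot}
\end{align}
If $(1,0)\notin\mathcal T_k$, the projection $(\delta,w)\mapsto w$ is injective, and a suitable $D\Phi$ makes \eqref{eq:quot} any prescribed linear map.
If $(1,0)\in\mathcal T_k$, this vector has a nonzero image when $\kappa<n$, and the map is arbitrary on $\mathcal T_k\cap\{\delta=0\}$.
In both cases, the maximal rank is $\min(D_k,n-\kappa)$.
It is attained for almost every $D\Phi$, so $\dim E_{k+1}=D_{k+1}$.

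Finally, the starting points from which the fixed leg $a_{k+1}$ ends at a prescribed location lie on a smooth curve.
This curve is null because $n\ge2$.
So $y_{k+1}$ almost surely differs from $y_0,\dots,y_k$, which completes the induction.
Fubini's theorem and Theorem~\ref{thm:hor} give the result.
\end{proof}

Formula \eqref{eq:cut} has the form of a minimum cut.
Each mode adds at most $\kappa_q$ dimensions of uncertainty and passes on at most $n_q$.
In particular, a reset from $q$ to $q'$ with $n_{q'}>n_q+\kappa_{q'}$ always produces a singular law.
Under the hypotheses of the theorem, these counts are the only obstruction for generic resets.

\subsection{Stationary Laws}

Let $P_t(z,\cdot)$ be the law at time $t$ of the process started at the hybrid state $z$.

\begin{theorem}\label{thm:erg}
Suppose that the system of Section II is almost surely never killed, from any initial state.
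Suppose also that there is a state $z_*$ such that
\begin{enumerate}
\item some transversal control with $\Sigma=\{z_*\}$ satisfies \eqref{eq:hh}, and
\item every state can be steered into every neighborhood of $z_*$ by a transversal control.
\end{enumerate}
Then there is at most one stationary law $\pi$.
If it exists, it is rectifiable, it has a nonzero absolutely continuous part, and $P_t(z,\cdot)\to\pi$ in total variation for $\pi$-almost every $z$.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:hor}, after a small change of the control in 1), the final state is a submersive function of the leg parameters.
By transversality, it also depends smoothly on the initial state and the horizon.
The inverse function theorem and Theorem~\ref{thm:equiv} then give a neighborhood $U$ of $z_*$, an open interval $I$ and an open set $O\ne\emptyset$ such that
\begin{align}
\mathrm{Leb}|_O\ll P_t(z,\cdot) \label{eq:minor}
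\end{align}
for all $z\in U$ and $t\in I$.

By 2) and Theorem~\ref{thm:equiv}, every $z$ satisfies $P_s(z,U)>0$ for some $s$.
Applying 2) at a point of $O$ gives a nonempty open set $O'\subset O$ and an open interval $I'$ such that $P_s(z',U)>0$ for all $z'\in O'$ and $s\in I'$.
Thus, for any $z$, the set of times satisfying \eqref{eq:minor} is nonempty and stable under addition of $I+I'$.
It therefore contains all large times.

The chain with kernel $P_1$ is consequently irreducible and aperiodic.
Such a chain has at most one stationary law, and it converges to that law in total variation from almost every point with respect to it~\cite[Chs.~10 and 13]{MT}.
The distance to $\pi$ is nonincreasing in $t$, so the convergence holds in continuous time.

Stationarity and \eqref{eq:minor} give $\mathrm{Leb}|_O\ll\pi$.
Finally, $\pi$ is a total variation limit of a sequence of rectifiable laws.
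It is absolutely continuous with respect to their sum, and hence it is rectifiable.
\end{proof}

The rank condition cannot simply be dropped.
Let $dx=dW$ and $dy=0$ on $\{|x|<1\}$, with the reset $(\pm1,y)\mapsto(0,(y\pm2)/3)$.
From a point, the law is rectifiable at every finite time, but the stationary law of $y$ is a Cantor measure.

\section{Example: Coalescing and Splitting Particles with Inertia}

We consider an inertial variant of the model in~\cite{KL}, in which a random force acts on only one particle and in only one mode.

\subsection{Mode 1: Two Particles}

The state is $(x_A,x_B,v_A,v_B)$, and the domain is $\X_1=\{x_B-x_A>\epsilon\}$.
For $\sigma>0$, the dynamics are
\begin{align*}
dx_A&=v_A\,dt,& dv_A&=\sigma\,dW,\\
dx_B&=v_B\,dt,& dv_B&=0.
\end{align*}
Thus $\J_1$ is spanned by $\partial_{x_A}$ and $\partial_{v_A}$.
At the guard, the particles merge into
\[
(x_C,v_C)=\tfrac12(x_A+x_B,\ v_A+v_B).
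\]

\subsection{Mode 2: One Particle}

The merged particle moves freely, with $dx_C=v_C\,dt$ and $dv_C=0$.
Thus $\J_2=0$.
It splits on reaching an integer position, so $\X_2=\{\sin\pi x_C\ne0\}$.
The reset is $(x_C,v_C)\mapsto(x_A^*,x_B^*,v_C,v_C)$, for fixed positions with $x_B^*-x_A^*>\epsilon$.

\subsection{Derivation of the Uncertainty Spaces}

Start from a point in Mode~1, so that $E_0=\J_1$.
For almost every control, the merge occurs through a gate, and so $v_A\ne v_B$ there.
With $N=(-1,1,0,0)$ and $f^-=(v_A,v_B,\sigma u,0)$, formula \eqref{eq:salt} gives
\[
\Xi_0\partial_{x_A}=\Big(\frac12,\ \frac{\sigma u}{2(v_B-v_A)}\Big),\qquad
\Xi_0\partial_{v_A}=\Big(0,\ \frac12\Big).
\]
Hence $E_1=\R^2$.

At the split, $v_C\ne0$, $f^-=(v_C,0)$ and $f^+=(v_C,v_C,0,0)$.
Therefore
\[
\Xi_1\partial_{x_C}=(1,1,0,0),\qquad \Xi_1\partial_{v_C}=(0,0,1,1).
\]
Adding $\J_1$ gives $E_2=\R^4$.
The same computation applies at later resets, so the dimensions are $2,2,4,2,4,\dots$.

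By Theorem~\ref{thm:hor}, the law in Mode~2 has a density, although that mode has no noise.
The law in Mode~1 is the sum of a two-dimensional part, carried by the paths that have never merged, and a density on $\R^4$.
This density exists although particle $B$ is never forced, and although the source occupies only a surface in five-dimensional space-time.
The direction $(1,1,0,0)$ comes entirely from the randomness of the splitting time.

If the particle splits instead into three fragments, of which one is forced and two move freely, then \eqref{eq:cut} bounds the dimension by $4<6$.
The law of the fragments is then singular for every piecewise analytic splitting rule.

\section{Conclusions}

This paper gave a necessary and sufficient condition for the existence of densities in analytic stochastic hybrid systems with guard-triggered resets and arbitrarily degenerate noise.
The null sets of the law are those of a deterministic control system, and Lie brackets and saltation matrices determine the dimension of each of its parts.
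This identifies when the hybrid Fokker--Planck equation describes ordinary densities, and the dimensions of the manifolds that carry its solution otherwise.

The results concern the existence of densities and not their smoothness.
Future work includes regularity estimates, reflecting boundaries, and numerical schemes adapted to the lower-dimensional parts of the law.

\end{document}
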